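# Choosing Causal Pathways of Rare Events in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal pathway for a rare event is chosen after the data have been seen, from a pool of candidates that grows with the system. We ask how often this produces a convincing explanation by chance. For a target of probability $p=e^{-\ell}$, we show that a random unit displays some pathway with $k$ root causes and explanation score $\alpha$ with probability at most $\Gamma p^\alpha$. The factor $\Gamma$ does not depend on the number of variables, their ranges, or the graph, provided that pathways list the parents of their root causes. For fixed $k$ and $\alpha$, the worst case is asymptotic to an explicit constant times $p^\alpha(\ell/\log\ell)^{k-1}$. We deduce that sparse explanations selected in hindsight rarely miss all corrupted mechanisms, are counterfactually necessary, and share root causes. These guarantees hold for up to order $\ell$ root causes and fail beyond that.

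## 1. Introduction

Haghighat and Janzing (2026) formalize the explanation of a rare event as a *causal pathway* leading from root causes to a target. If the target has probability $p$, a pathway has explanation score $\alpha$ when enforcing its root causes gives all its events joint probability $p^{1-\alpha}$. They show that correctly specified root causes tend to score highly, and that a given cause with a high score is probably necessary for the target. They also recommend using few root causes, appealing to Occam's razor and to sparse mechanism shifts.

In practice, root causes are selected by maximizing a score on the incident itself (Oesterle et al., 2025; Chraim et al., 2026). A large system always contains many unusual local events, and there are about $n^k$ ways to choose $k$ of its $n$ nodes. One might therefore expect a sufficiently large system to offer a high-scoring explanation in every unit, whether or not the named root causes matter. Does a high score still mean anything when the pathway was chosen in hindsight?

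**Our contributions.** We show that it does. Searching over all sets of $k$ root causes costs a factor $\Gamma$ that is independent of $n$. We determine $\log\Gamma$ up to $O(k)$, and for fixed $k$ and $\alpha$ we find the worst case up to a factor $1+o(1)$. It is attained by a noisy AND gate. The same method gives guarantees of necessity and agreement that hold simultaneously for all sparse explanations. Finally, we show that "sparse" must mean at most order $\log(1/p)$ root causes, and that context events cannot be omitted.

**Related work.** In **root cause analysis**, Markov's inequality controls the score of one prespecified set of mechanisms, and a union bound over sets costs about $n^k$. Ebtekar et al. (2025) permit hindsight by charging for description length, which is about $k\log n$ for a generic set of $k$ nodes. Orchard et al. (2026) point out the selection bias caused by inferring root causes from the outlier itself, and address it when testing a causal graph. We take the model as given and study the explanations it admits.

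In the **analysis of product spaces**, small sets of coordinates that make an event more likely appear in Friedgut (1999) and Bourgain's appendix to it, where the issue is their existence. The closest precedent for our upper bound is the dimension-free $L^r$ theory of the Hoeffding decomposition (Bourgain, 1980). For $r=2$, orthogonality already gives the bound $2^kp^{2\alpha-1}$, which is vacuous for $\alpha\le 1/2$. We are not aware of an earlier sharp bound, or of the covering statement needed for our causal conclusions. Our agreement theorem is related to Reimer's (2000) inequality for events that occur for disjoint reasons. Goldstein and Rinott (2018) extend that notion to reasons that only make an event likely. For sparse reasons, we obtain a bound in terms of the original event's probability and also allow overlaps.

Our **proof** combines two known ideas. One is the duality between fractional covers and spread measures (Talagrand, 2010; Frankston et al., 2021; see De Silva and Gao, 2026, for non-uniform probabilities). The other is bounding moments of a polynomial by counting overlaps (Kim and Vu, 2000; Janson et al., 2004).

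Section 2 defines the pathways we consider, and Section 3 states the guarantees. Section 4 proves the covering theorem behind them. Section 5 shows that they are sharp.

## 2. Pathways with Context

Consider a structural causal model on a DAG,
$$X_j=f_j(\mathbf X_{\mathrm{Pa}(j)},N_j),\qquad j=1,\dots,n,$$
with independent noise variables. All ranges are finite, but no bound will depend on their sizes. A *unit* is a value $\omega$ of the noise vector. Fix a target event $T=\{X_t\in A_t\}$ with probability $p\in(0,1)$, and put $\ell=\log(1/p)$. Logarithms are natural.

We call the model *monotone* if the $X_j$ are real and each $f_j$ is nondecreasing in the parents. Under the feature monotonicity of Haghighat and Janzing, the features admit such a model through their conditional quantile functions.

**Definition 2.1 (pathway with context).** A pathway $\pi$ consists of a node set $K\ni t$, events $B_j=\mathbb 1\{X_j\in A_j\}$ for $j\in K$, root causes $R$ with $R\cup\mathrm{Pa}(R)\subseteq K$, and values $x_j$ for $j\in R\cup \mathrm{Pa}(R)$. We require one of the following:

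- (a) $A_j=\{x_j\}$ for all $j\in R\cup\mathrm{Pa}(R)$;
- (b) the model is monotone, every $A_j$ is an upper ray, and $A_j=[x_j,\infty)$ for all $j\in R\cup\mathrm{Pa}(R)$.

Its explanation score is
$$\mathcal E(\pi)=1-\frac{\log P(\mathbf B=\mathbf 1\mid do(\mathbf X_R=\mathbf x_R))}{\log p}.$$
For $k\ge1$ and $\alpha\in[0,1]$, we call $\pi$ a *$(k,\alpha)$-pathway* if $|R|\le k$ and $\mathcal E(\pi)\ge\alpha$. A unit *displays* $\pi$ if $X_j=x_j$ for all $j\in R\cup \mathrm{Pa}(R)$. It *realizes* $\pi$ if $\mathbf B=\mathbf 1$.

For binary variables, this is the pathway explanation score of Haghighat and Janzing (Definition 3.3), evaluated in the true model. Case (b) is the setting of their Theorem 4.3, where variables are thresholded at their observed values. Root causes may lie anywhere in the DAG, and any number of other nodes may be included or omitted.

Our analysis takes place on the noise variables. A *pattern* $\sigma$ is a set of *items* $(j,v)$ with distinct nodes $j$ and $P(N_j=v)>0$. Write $[\sigma]$ for the event that $N_j=v$ for all $(j,v)\in\sigma$, and $P(\sigma)$ for its probability. The restriction of a unit $\omega$ to a node set $J$ is the pattern $\omega_J$.

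A *signature* of $\pi$ is a pattern $\sigma$ with node set $R$ such that $f_j(\mathbf x_{\mathrm{Pa}(j)},v)=x_j$ for all $(j,v)\in\sigma$. If $\omega$ displays $\pi$, then $\omega_R$ is a signature.

**Lemma 2.2 (from interventions to conditioning).** *Every signature $\sigma$ of $\pi$ satisfies*
$$P(\mathbf B=\mathbf 1\mid[\sigma])\ \ge\ P(\mathbf B=\mathbf 1\mid do(\mathbf X_R=\mathbf x_R)).$$

*Proof.* Fix the noise outside $R$. Let $\mathbf Y$ solve the equations under the intervention, and let $\mathbf X$ solve the original equations with noise $\sigma$ on $R$. Suppose that $\mathbf Y$ satisfies all events of $\pi$.

In case (a), we show $X_j=Y_j$ by induction along a causal order. For $j\notin R$ the two equations coincide. For $j\in R$ we have $\mathbf X_{\mathrm{Pa}(j)}=\mathbf Y_{\mathrm{Pa}(j)}=\mathbf x_{\mathrm{Pa}(j)}$, so $X_j=x_j=Y_j$. In case (b), the same induction and monotonicity give $X_j\ge Y_j$. In both cases $\mathbf X$ satisfies all events of $\pi$. ∎

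## 3. The Price of Hindsight

Let $W$ be the Lambert function, defined by $W(y)e^{W(y)}=y$. Put
$$L=(1-\alpha)\ell,\qquad \Gamma=\Gamma(k,L)=\big(5e^{W(1+L/k)}\big)^k. \tag{1}$$
Since $e^{W(y)}\le1+y$, we have
$$\frac{\log\Gamma}{\ell}\le\frac k\ell\log\Big(10+\frac{5\ell}{k}\Big). \tag{2}$$
Thus $\Gamma=p^{-o(1)}$ whenever $k=o(\ell)$.

**Theorem 3.1 (explanations found by chance).** *Let $\mathcal F$ be any family of $(k,\alpha)$-pathways. Let $D$ be the event that the unit displays some member, and $C$ the event that it realizes some member.*

*(i) We have*
$$P(D)\le\Gamma e^{L}P(C)\le\Gamma p^\alpha .$$

*(ii) Suppose that the mechanisms of a fixed node set $R^*$ are replaced by arbitrary ones, while the other noise variables keep their joint distribution. Scores are still computed in the original model. Then the probability of displaying a member of $\mathcal F$ with $R\cap R^*=\emptyset$ is at most $\Gamma p^\alpha$.*

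Part (ii) controls the family-wise error of every procedure that reports $(k,\alpha)$-pathways, however it searches for them. For example, take $p=10^{-9}$, $k=2$ and $\alpha=0.9$. Then $\Gamma\approx140$, and the probability of blaming only uncorrupted mechanisms is below $1.2\cdot10^{-6}$ in a system of any size. The union bound is already vacuous for $10^5$ nodes.

We next return to the uncorrupted model and consider units selected because the target occurred. Call $R$ *idle* in a unit if, with that unit's noise, the target occurs under every intervention $do(\mathbf X_R=\mathbf x'_R)$. If the target occurs and $R$ is not idle, then some intervention on $R$ would have prevented it.

**Theorem 3.2 (simultaneous necessity).** *In the setting of Theorem 3.1(i), let $I$ be the event that some displayed member of $\mathcal F$ has an idle set of root causes. Then*
$$P(I)\le\Gamma p^\alpha P(C).$$
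*In particular, $P(I\mid T)\le\Gamma p^\alpha$, and $P(I\mid C)\le\Gamma p^\alpha$ if $\mathcal F\neq\emptyset$.*

Lemma B.3 of Haghighat and Janzing bounds the probability of necessity below by $1-p^\alpha$ for one prespecified, unconfounded, monotone binary cause. At the price of $\Gamma$, Theorem 3.2 covers all sparse sets of root causes at once. In case (a) it needs neither monotonicity nor unconfounded root causes.

Finally, two analysts may choose different pathways for the same unit. To compare them, we use the explanation score of a set of noise variables (Oesterle et al., 2025):
$$\mathcal E_\omega(J)=1-\frac{\log P(T\mid[\omega_J])}{\log p}.$$

**Theorem 3.3 (good explanations agree).** *Let $\alpha,\beta\in[0,1]$ and $\gamma\ge0$, and let $\Gamma_\alpha,\Gamma_\beta$ be the corresponding values of (1). Conditionally on $T$, the following holds with probability at least*
$$1-2^k\,\Gamma_\alpha\Gamma_\beta\,p^{\alpha+\beta-1-\gamma}.$$
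*Whenever the unit displays a $(k,\alpha)$-pathway with root causes $R$ and a $(k,\beta)$-pathway with root causes $R'$, some $J\subseteq R\cap R'$ has $\mathcal E_\omega(J)>\gamma$. In particular, $R\cap R'\ne\emptyset$.*

For a sufficiently rare target, any two sparse explanations with score $0.9$ therefore share root causes that alone achieve almost $0.8$. The value $\alpha+\beta-1$ cannot be improved. For $\alpha+\beta>1$, take an AND gate with three independent inputs of probabilities $p^{1-\beta}$, $p^{\alpha+\beta-1}$ and $p^{1-\alpha}$, and let $R=\{1,2\}$ and $R'=\{2,3\}$.

## 4. Covering Sparse Explanations

The probabilities of all signatures can have an arbitrarily large sum, since irrelevant nodes can be added to a good explanation. We show that the signatures can nevertheless be charged to subpatterns of small total probability.

**Definition 4.1 (cover).** A *cover* of a family $\mathcal S$ of patterns is a nonnegative function $w$ on patterns such that $\sum_{\rho\subseteq\sigma}w(\rho)\ge1$ for all $\sigma\in\mathcal S$. Its *cost* is $\sum_\rho w(\rho)P(\rho)$. The minimum cost is denoted by $\operatorname{cov}(\mathcal S)$.

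If some member of $\mathcal S$ occurs, then $\sum_\rho w(\rho)\mathbb 1_{[\rho]}\ge1$. Taking expectations gives
$$P\Big(\bigcup_{\sigma\in\mathcal S}[\sigma]\Big)\le\operatorname{cov}(\mathcal S). \tag{3}$$

**Theorem 4.2 (sparse explanations have cheap covers).** *Let $A$ be any event determined by the noise variables, and let $k\ge1$ and $L\ge0$. If every $\sigma\in\mathcal S$ satisfies $|\sigma|\le k$ and $P(A\mid[\sigma])\ge e^{-L}$, then*
$$\operatorname{cov}(\mathcal S)\le\Gamma(k,L)\,e^L\,P(A).$$

### 4.1. Proof of the Covering Theorem

Put $\varepsilon=\operatorname{cov}(\mathcal S)$ and assume $\varepsilon>0$. By linear programming duality, there is a nonnegative function $\mu$ on $\mathcal S$ with
$$\sum_\sigma\mu(\sigma)=\varepsilon,\qquad \sum_{\sigma\supseteq\rho}\mu(\sigma)\le P(\rho)\quad\text{for every pattern }\rho. \tag{4}$$
Define
$$h=\sum_{\sigma\in\mathcal S}\frac{\mu(\sigma)}{P(\sigma)}\mathbb 1_{[\sigma]}.$$
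The hypothesis gives
$$\mathbb E[h\mathbb 1_A]=\sum_\sigma\mu(\sigma)P(A\mid[\sigma])\ge\varepsilon e^{-L}. \tag{5}$$
We will show that $h$ cannot concentrate on a small event.

Call a tuple $(\sigma_1,\dots,\sigma_m)\in\mathcal S^m$ *compatible* if its union is a pattern. Put $U_j=\sigma_1\cup\dots\cup\sigma_j$ and $U_0=\emptyset$. Then $\mathbb Eh^m$ is the sum, over compatible tuples, of the *weights*
$$P(U_m)\prod_{j=1}^m\frac{\mu(\sigma_j)}{P(\sigma_j)}=\prod_{j=1}^m\frac{\mu(\sigma_j)}{P(\sigma_j\cap U_{j-1})}. \tag{6}$$
The left side shows that the weight is invariant under reordering. We call $\sigma_j\cap U_{j-1}$ the *overlap* of $\sigma_j$. From (4) we obtain the following rule.

> (∗) Given the earlier members and the overlap, the $j$th factor on the right of (6) sums over $\sigma_j$ to at most $1$. If the overlap is empty, it sums to at most $\varepsilon$.

**Lemma 4.3 (a Poisson bound).** *For integers $H\ge0$ and $m\ge1$,*
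$$\sum_{i=0}^H\frac{(m(H-i))^i}{i!}\le e^{HW(m)}.$$

*Proof.* Let $\theta=W(m)$, and let $\Pi$ be a Poisson process of rate one. Since $m=\theta e^\theta$, the $i$th term equals $e^{\theta H}\Pr\{\Pi(\theta(H-i))=i\}$. These events are disjoint, because $\Pi(\theta(H-i))$ is nonincreasing in $i$. ∎

**Lemma 4.4 (moments).** *For every integer $m\ge1$, we have $\mathbb Eh^{m+1}\le\varepsilon\, e^{k(m+1)W(m)}$.*

*Proof.* Put $H=k(m+1)$. Fix the overlap sizes $i_2,\dots,i_{m+1}\in\{0,\dots,k\}$, and let $i$ be their sum. Member $j$ adds at most $k-i_j$ items, so every partial union has at most $H-i$ items. There are thus at most $(H-i)^{i_j}/i_j!$ choices for its overlap. By (∗), tuples with these overlap sizes have total weight at most
$$\varepsilon\prod_{j=2}^{m+1}\frac{(H-i)^{i_j}}{i_j!}.$$
By the multinomial theorem, summing over all size vectors with sum $i$ gives at most $\varepsilon(m(H-i))^i/i!$. Now apply Lemma 4.3. ∎

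*Proof of Theorem 4.2.* Take $m=\lfloor1+L/k\rfloor$ and $\theta=W(m)$. By (5), Hölder's inequality and Lemma 4.4,
$$(\varepsilon e^{-L})^{m+1}\le P(A)^m\,\mathbb Eh^{m+1}\le P(A)^m\,\varepsilon\, e^{k(m+1)\theta}.$$
Hence
$$\varepsilon\le P(A)\,e^L\exp\Big(\frac Lm+k\theta+\frac{k\theta}{m}\Big).$$
Here $L/m\le k$ and $\theta\le W(1+L/k)$. Moreover, $\theta/m=e^{-\theta}\le e^{-W(1)}<0.57$. The claim follows from $e^{1.57}<5$. ∎

### 4.2. From Covers to Causal Guarantees

*Proof of Theorem 3.1.* Let $\mathcal S$ consist of all signatures of members of $\mathcal F$. By Lemma 2.2, each satisfies $P(C\mid[\sigma])\ge e^{-L}$. Since $C\subseteq T$, Theorem 4.2 gives
$$\operatorname{cov}(\mathcal S)\le\Gamma e^LP(C)\le\Gamma p^\alpha. \tag{7}$$
Part (i) follows from (3).

For (ii), suppose that a corrupted unit displays $\pi\in\mathcal F$ with $R\cap R^*=\emptyset$. The equations on $R$ are unchanged, so $\omega_R$ is a signature. Thus some member of $\mathcal S$ with no node in $R^*$ occurs. This event has the same probability as in the original model, and (3) and (7) apply. ∎

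*Proof of Theorem 3.2.* Let $w$ be an optimal cover of the same family $\mathcal S$. For a pattern $\rho$, let $G_\rho$ be the event that $T$ holds for all values of the noise on the nodes of $\rho$, with the remaining noise fixed. This event is contained in $T$ and is independent of $[\rho]$.

Suppose that $R$ is idle in $\omega$. Changing the noise on a subset of $R$ has the same effect as intervening on $R$ with the resulting values. Hence $\omega\in G_\rho$ for every $\rho\subseteq\omega_R$. Therefore
$$\mathbb 1_I\le\sum_\rho w(\rho)\mathbb 1_{[\rho]}\mathbb 1_{G_\rho}.$$
Taking expectations and using (7) gives $P(I)\le p\operatorname{cov}(\mathcal S)\le\Gamma p^\alpha P(C)$. ∎

Theorem 3.3 uses the covering theorem twice and is proved in Appendix A.

## 5. Extremal Systems

### 5.1. Noisy AND Gates

A *noisy AND gate* has independent binary inputs, which are source nodes. Its output is $1$ with a fixed probability $\eta$ when all inputs are $1$, and is $0$ otherwise. Any set of inputs together with the output is a pathway in the sense of Definition 2.1.

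**Lemma 5.1 (the factor cannot be removed).** *For all $k\ge1$ and $L>0$, there are a noisy AND gate and an $\alpha$ with $(1-\alpha)\ell=L$ such that a $(k,\alpha)$-pathway is displayed with probability at least*
$$\frac1{2e}\,e^{kW(L/k)}p^\alpha.$$

*Proof.* Let $\theta=W(L/k)$. Use $M=\lfloor ke^\theta\rfloor$ inputs, each with probability $b=k/M$. Since $(M-k)\log(M/k)\le k\theta e^\theta=L$, we can choose $\eta\le1$ with $\eta b^{M-k}=e^{-L}$. Then $p=b^ke^{-L}$, and any $k$ inputs have the score $\alpha$ given by $p^\alpha=b^k$.

An integer mean of a binomial distribution is also its median (Kaas and Buhrman, 1980). Hence at least $k$ inputs are $1$ with probability at least $1/2$. Finally, $M\ge ke^\theta\cdot k/(k+1)$, so $b^{-k}\ge e^{k\theta-1}$. ∎

By concavity, $W(1+y)\le W(y)+W(1)$. The best factor in Theorem 3.1 that depends only on $k$ and $L$ is therefore
$$\exp\big(kW(L/k)+O(k)\big),$$
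uniformly in both parameters. When the score is held fixed, the worst case can be determined asymptotically.

**Theorem 5.2 (exact price of hindsight).** *Let $\Phi(k,\alpha,p)$ be the supremum, over all models and targets of probability $p$, of the probability of displaying a $(k,\alpha)$-pathway. For fixed $k\ge1$ and $\alpha\in(0,1)$, as $p\to0$,*
$$\Phi(k,\alpha,p)\sim c_k(\alpha)\,p^\alpha\Big(\frac{\ell}{\log\ell}\Big)^{k-1},\qquad c_k(\alpha)=\max_{r\in\mathbb N,\ 1\le r\le1/\alpha}\frac{r(1-r\alpha)^{k-1}}{(k-1)!},$$
*where $0^0=1$.*

In particular, searching for a single root cause costs only the factor $\lfloor1/\alpha\rfloor$ in the limit. The upper bound is proved in Appendix B.

*Proof of the lower bound.* Let $d=k-1$, and let $r$ attain the maximum. Take a noisy AND gate with $r$ inputs of probability $a=p^\alpha\ell^d$ and $M=\lfloor(1-r\alpha)\ell/\log\ell\rfloor$ inputs of probability $1/\ell$. Since $a^r\ell^{-M}\ge p$, we can choose $\eta$ so that the target has probability $p$.

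Enforcing one input of the first kind and $d$ of the second raises this probability to $p/(a\ell^{-d})=p^{1-\alpha}$. Such a pathway is displayed with probability at least
$$ra(1-a)^{r-1}\binom Md\ell^{-d}(1-1/\ell)^{M-d}\sim r\binom Md p^\alpha,$$
because $a\to0$ and $M/\ell\to0$. This has the stated asymptotics. ∎

### 5.2. Why Sparsity and Context Are Needed

By (2), for every $\alpha>0$ there is a $\kappa>0$ such that $\Gamma p^\alpha\le p^{\alpha/2}$ whenever $k\le\kappa\ell$. The order $\ell$ is optimal, even for scores tending to $1$.

**Example 5.3 (too many root causes).** Let $X_1,\dots,X_{5k}$ be independent fair bits, and let $Z$ be an independent bit with $P(Z=1)=e^{-k/20}$. The target occurs if $Z=1$ or $\sum_iX_i\ge3k$. By Hoeffding's inequality, the events $\sum_iX_i\ge3k$ and $\sum_iX_i\le2k$ each have probability at most $e^{-k/10}$. Hence, as $k\to\infty$, we have $k\sim20\ell$ and $P(Z=1\mid T)\to1$.

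Setting any $k$ of the fair bits to $1$ gives the target probability at least $1/2$, and thus score at least $1-(\log2)/\ell$. Nearly every unit displays two such pathways with disjoint root causes. This remains true conditionally on $T$, and both sets of root causes are idle whenever $Z=1$. So all three guarantees of Section 3 are lost at $k\approx20\ell$.

**Example 5.4 (missing context).** In the same model, add a node $Y_S=\bigwedge_{i\in S}X_i$ for every set $S$ of $k$ fair bits. Let the target be computed as
$$Z\ \vee\ \bigvee_S\Big(Y_S\wedge\mathbb 1\Big\{\sum_{i\notin S}X_i\ge2k\Big\}\Big).$$
The model is monotone, and the target event is unchanged. The *single* intervention $do(Y_S=1)$ gives the target probability at least $1/2$. Yet nearly every unit has $Y_S=1$ for several $S$, and in nearly every target unit each of these root causes is idle.

Thus Theorems 3.1–3.3 fail for the *target* explanation score of Haghighat and Janzing (Definition 3.2), even with one root cause. A pathway with context must also list the parents of $Y_S$. Their joint probability $2^{-k}$ makes its score negative.

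## 6. Discussion

Our results give a quantitative reason to prefer few root causes. With $k$ much smaller than $\log(1/p)$, hindsight is worth at most the amount in (2) on the score scale, however large the system is. With $k$ a sufficiently large multiple of $\log(1/p)$, nearly perfect scores can be present in nearly every unit.

The guarantees concern scores computed in the true model under point interventions. They do not cover errors from estimating the model or from replacing it with an inexact binary abstraction. We also have not determined the largest constant $\kappa(\alpha)$ for which $\kappa(\alpha)\ell$ root causes remain informative.

## Impact Statement

Automated diagnosis can examine far more candidate explanations than a person can. This work identifies conditions under which such a search remains informative. The conditions include a correct causal model, and the bounds should not be used to assign responsibility without checking that assumption.

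## A. Proof of Theorem 3.3

By Theorem 4.2, the patterns of size at most $k$ with $P(T\mid[\sigma])\ge p^{1-\alpha}$ have a cover $w$ of cost at most $\Gamma_\alpha p^\alpha$. We may assume that $w$ vanishes on patterns of size greater than $k$.

Call a pattern $\zeta$ *weak* if $P(T\mid[\zeta])\le p^{1-\gamma}$. For weak $\zeta$, let $\mathcal S_\zeta$ consist of the patterns $\sigma'$ of size at most $k$ on the nodes outside $\zeta$ with
$$P(T\mid[\zeta\cup\sigma'])\ge p^{1-\beta}.$$
Apply Theorem 4.2 to the remaining noise variables, with $\zeta$ fixed. It gives a cover $w_\zeta$ of $\mathcal S_\zeta$ with cost at most $\Gamma_\beta p^{\beta-\gamma}$.

Suppose that the conclusion fails in $\omega$ for root causes $R,R'$. By Lemma 2.2, $\sum_{\rho\subseteq\omega_R}w(\rho)\ge1$. For each $\rho\subseteq\omega_R$, the pattern $\zeta=\rho\cap\omega_{R'}$ is weak, since its nodes lie in $R\cap R'$. By Lemma 2.2 again, $\omega_{R'}\setminus\zeta$ belongs to $\mathcal S_\zeta$, and it shares no node with $\rho$. Consequently, at $\omega$,
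$$\sum_\rho w(\rho)\sum_{\substack{\zeta\subseteq\rho\\ \zeta\text{ weak}}}\ \sum_{\substack{\rho'\text{ sharing no}\\ \text{node with }\rho}}w_\zeta(\rho')\,\mathbb 1_{[\rho]}\mathbb 1_{[\rho']}\ \ge\ 1.$$
The two indicators in each term are independent. The left side therefore has expectation at most $\Gamma_\alpha p^\alpha\cdot2^k\cdot\Gamma_\beta p^{\beta-\gamma}$. Dividing by $P(T)=p$ proves the bound. The set $J$ is nonempty because $\mathcal E_\omega(\emptyset)=0\le\gamma$. ∎

## B. Proof of the Upper Bound in Theorem 5.2

Write $d=k-1$, $\Lambda=\ell/\log\ell$ and $c=c_k(\alpha)$. Let $\mathcal S$ consist of all patterns of size at most $k$ with $P(T\mid[\sigma])\ge p^{1-\alpha}$. These patterns are nonempty because $\alpha>0$. Define $\varepsilon,\mu,h$ as in Section 4.1, with $A=T$.

By Lemma 2.2 and (3), it suffices to prove $\varepsilon\le(c+o(1))\Lambda^dp^\alpha$. Theorem 4.2 already gives
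$$\varepsilon\le p^{\alpha-o(1)}. \tag{8}$$
All error terms below are uniform over models.

### B.1. Moments with a Given Matching Number

A *matching* in a tuple of patterns is a collection of pairwise disjoint members. The *matching number* is the largest size of a matching. Let $Z_{m,\nu}$ be the part of the expansion of $h^m$ coming from tuples with matching number $\nu$. Then $h^m=\sum_{\nu=1}^mZ_{m,\nu}$, and $\mathbb EZ_{m,\nu}$ is the total weight (6) of the corresponding compatible tuples.

**Lemma B.1 (restricted moments).**

*(i) For $1\le\nu\le m$,*
$$\mathbb EZ_{m,\nu}\le\varepsilon^\nu(2k\nu)^m e^{(\nu+dm)W(m)}.$$

*(ii) For fixed $\nu$ and $k$, as $m\to\infty$,*
$$\mathbb EZ_{m,\nu}\le\varepsilon^\nu\left[\frac{\nu+o(1)}{d!}\Big(\frac{dm}{e\log m}\Big)^d\right]^m.$$

*Proof of (i).* Choose the positions of a maximum matching, in at most $2^m$ ways, and move them to the front. By (∗), these members contribute at most $\varepsilon^\nu$. Their union $V$ has at most $k\nu$ items, and every other member meets $V$.

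Write the overlap sizes of the other members as $1+i_j$ with $0\le i_j\le d$, and put $i=\sum_ji_j$ and $H=\nu+dm$. Every partial union has size at most $k\nu+d(m-\nu)-i=H-i$. Hence the $j$th overlap can be chosen in at most $k\nu(H-i)^{i_j}/i_j!$ ways. Summing as in Lemma 4.4 gives the claim.

*Proof of (ii).* We replace the $k\nu$ items of $V$ by at most $\nu$ essential ones. This is a sunflower argument of the kind used for the matching problem of Erdős (1965).

Put $Q=(k+1)\nu+1$. Call an item $a\in V$ a *hub* if the tuple has $Q$ members, at distinct positions, whose pairwise intersections all equal $\{a\}$.

There are at most $\nu$ hubs. Otherwise, take $\nu+1$ hubs, and for each in turn choose one of its $Q$ members that avoids the other $\nu$ hubs and all previously chosen members. This is possible because at most $\nu+k\nu$ items are forbidden, none is the current hub, and each lies in at most one of the $Q$ members. The result would be a matching of size $\nu+1$.

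For each non-hub $a\in V$, choose a maximal collection of members containing $a$ with pairwise intersections $\{a\}$. It has fewer than $Q$ members. These collections and the matching form the *base*, which has at most $b=\nu+k\nu Q$ members. Let $V'$ be its union. Every member outside the base meets $V$, so by maximality it contains a hub or two items of $V'$.

Move the base to the front, starting with the matching. Its positions can be chosen in at most $(m+1)^b$ ways. By (∗), summing over the base and the set of hubs contributes $O(\varepsilon^\nu)$.

Write the overlap sizes of the remaining members as $k-g_j$ with $0\le g_j\le d$. Put $G=\sum_jg_j$ and $u=G+\lceil\sqrt m\rceil$. For large $m$, every partial union has size at most $kb+G\le u$. With $i=d-g_j$, the number of choices for the $j$th overlap is at most
$$\nu\frac{u^i}{i!}+(kb)^2\frac{u^{i-1}}{(i-1)!}\le(\nu+o(1))\frac{u^d}{d!}\Big(\frac du\Big)^{g_j},$$
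where the second term is absent for $i=0$. This proves (ii) for $d=0$.

For $d\ge1$, put $z=1/\log m$. The number of vectors $(g_j)$ with sum $G$ is at most $z^{-G}(1-z)^{-m}=e^{o(m)}(\log m)^G$. Thus
$$\mathbb EZ_{m,\nu}\le\varepsilon^\nu\Big(\frac{\nu+o(1)}{d!}\Big)^m\max_{0\le G\le dm}u^{dm}\Big(\frac{d\log m}{u}\Big)^G.$$
If $u\le m/\log^2m$, the expression being maximized is at most $(m/\log^2m)^{dm}$, since $d\log m\le u$. Otherwise, put $\lambda=\log\big(m/(d\log^3m)\big)\sim\log m$. The expression is then at most
$$e^{\lambda\lceil\sqrt m\rceil}u^{dm}e^{-\lambda u}\le e^{o(m)}\Big(\frac{dm}{e\lambda}\Big)^{dm}.$$
Both cases give (ii). ∎

### B.2. A Tail Bound

To obtain the exact constant, we use a different moment for each matching number.

**Lemma B.2 (upper tail).** *Fix $\delta>0$ and put $y=(1+\delta)c\Lambda^d$. There is a $\xi>0$ such that $P(h\ge y)\le p^{1+\xi}$ for all sufficiently small $p$.*

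*Proof.* Put $a^*=\max\{1,2/\log(1+\delta)\}$ and $s=\lceil a^*\ell\rceil$. Then $e^{W(s)}\sim a^*\Lambda$. By (8) and Lemma B.1(i), there is a constant $C_0$ such that, for small $p$ and all $\nu\le s$,
$$y^{-s}\,\mathbb EZ_{s,\nu}\le(C_0\nu)^sp^{\alpha\nu/2}.$$
Hence a sufficiently large constant $\nu_0$ satisfies
$$\sum_{\nu\ge\nu_0}y^{-s}\,\mathbb EZ_{s,\nu}\le p^2. \tag{9}$$

For fixed $\nu<\nu_0$ and $a>0$, take $m=\lfloor a\ell\rfloor$. Lemma B.1(ii) and (8) give
$$y^{-m}\,\mathbb EZ_{m,\nu}\le p^{F_\nu(a)-o(1)},\qquad F_\nu(a)=\nu\alpha+a\log\frac{(1+\delta)\,c\,d!\,e^d}{\nu\,(da)^d}. \tag{10}$$
There is always an $a_\nu\in(0,a^*]$ with $F_\nu(a_\nu)>1$:

- If $\nu\alpha>1$, or if $\nu\alpha=1$ and $d\ge1$, take $a_\nu$ sufficiently small.
- If $\nu\alpha\le1$ and $d=0$, then $\nu\le c$. Take $a_\nu=a^*$.
- If $\nu\alpha<1$ and $d\ge1$, take $a_\nu=(1-\nu\alpha)/d$. The definition of $c$ gives $c\,d!\ge\nu(da_\nu)^d$, so $F_\nu(a_\nu)\ge1+a_\nu\log(1+\delta)$.

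Put $m_\nu=\lfloor a_\nu\ell\rfloor$. To combine the different moments, note that pointwise, for $\nu\le m\le s$,
$$Z_{s,\nu}\le s^\nu Z_{m,\nu}\,h^{s-m}.$$
Indeed, choose the positions of a maximum matching and move them to the front. The first $m$ members then have matching number exactly $\nu$, and we may sum freely over the others.

On the event $h\ge y$, dividing $h^s=\sum_\nu Z_{s,\nu}$ by $h^s$ therefore gives
$$1\le\sum_{\nu<\nu_0}s^\nu y^{-m_\nu}Z_{m_\nu,\nu}+\sum_{\nu\ge\nu_0}y^{-s}Z_{s,\nu}.$$
The right side is nonnegative, so its expectation bounds $P(h\ge y)$. Now apply (9) and (10). ∎

### B.3. Conclusion

Let $v=\lceil\ell\rceil$. Since $\varepsilon\le1$, Lemma 4.4 gives $\|h\|_v\le e^{kW(v-1)}\le v^k$. By (5), Hölder's inequality and Lemma B.2,
$$\varepsilon p^{1-\alpha}\le\mathbb E[h\mathbb 1_T]\le yp+v^kp^{(1+\xi)(1-1/v)}=yp+o(p).$$
Thus $\varepsilon\le\big((1+\delta)c\Lambda^d+o(1)\big)p^\alpha$. Since $\delta>0$ was arbitrary, the upper bound follows. ∎
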